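# A Short Convergence Proof for an Explicit Extragradient Algorithm for Equilibrium Problems in Reflexive Banach Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eskandani and Raeisi proved that their explicit Bregman extragradient algorithm converges weakly for a solvable pseudomonotone equilibrium problem, under Bregman–Lipschitz, convexity and weak closedness conditions on the bifunction. They also showed that the limit is the strong limit of the Bregman projections of the iterates onto the solution set. We give a short, self-contained proof in which all these conclusions follow from one limit formula. The function generating the Bregman distance is assumed to be finite, supercoercive and totally convex on bounded sets, with a weakly sequentially continuous gradient. The original hypothesis of uniform Fréchet differentiability is not needed. We also recover their strong convergence theorem, for solvable problems with a strongly pseudomonotone, uniformly convex or strongly concave bifunction, under fewer hypotheses.

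**Keywords** Equilibrium problem · Extragradient algorithm · Bregman distance · Asymptotic center

**Mathematics Subject Classification** 47H05 · 47J25 · 90C33

## 1 Introduction

Let $X$ be a real reflexive Banach space with dual $X^*$ and pairing $\langle\cdot,\cdot\rangle$, and let $C\subset X$ be nonempty, closed and convex. Given $f:C\times C\to\mathbb R$, the equilibrium problem asks for a point of
$$EP(f)=\{p\in C:\ f(p,y)\ge 0\ \text{ for all } y\in C\}.\tag{1}$$
Minimization problems, variational inequalities and Nash equilibrium problems all fit this format [6].

Korpelevich's extragradient method [15] was carried over to (1) by Flåm and Antipin [12] and by Quoc, Muu and Hien [19]. Eskandani, Raeisi and Rassias [11] gave a version with Bregman distances, in which the Lipschitz-type constants of $f$ must be known. Hieu, Quy and Vy [13] avoided these constants in Hilbert spaces by adapting the step size. Eskandani and Raeisi [10] combined the two ideas. Their main theorem [10, Theorem 5] states that, under the hypotheses recalled in Sect. 3, the iterates converge weakly to a solution and their Bregman projections onto $EP(f)$ converge strongly to the same point.

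The proof in [10] rests on eleven lemmas and two quoted theorems on uniform convexity. After a one-step estimate, it makes four separate arguments.

1. Weak cluster points are solutions, because the gradient of the generating function is uniformly continuous on bounded sets.
2. There is only one weak cluster point, by a Bregman version of Opial's lemma (see [3, 18] and [17, Proposition 2.7]).
3. The projections form a Cauchy sequence, as in the Hilbert space argument of [20].
4. The two limits agree, by the variational characterization of the projection.

Known tools shorten this route. The Bregman–Pythagoras inequality simplifies the third argument (compare [16, Proposition 2.10]), and the second can be absorbed into the fourth. This still leaves the uniform continuity theorem, the Cauchy argument and the identification of the limits.

In this paper, all four arguments are replaced by one formula, (9) below. It says that along a subsequence $x_{n_k}\rightharpoonup\bar x$, and also along its shift $x_{n_k+1}$, the Bregman distances from any point $w$ tend to $D(w,\bar x)+\kappa$ with one and the same constant $\kappa$. Each conclusion then takes a line or two. No conjugate function, uniform continuity, gauge of uniform convexity or Cauchy sequence appears.

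The algorithm and the one-step estimate (5) come from [10], and the two preliminary lemmas are standard. We prove all of these facts here. The underlying idea is Edelstein's asymptotic center [9]. In Hilbert spaces, identity (10) and the convergence of the projections of a Fejér monotone sequence to its asymptotic center are known; see [4, Proposition 11.18] and [1, Fact 3.3]. Our contribution is to use the Bregman form of this identity on a subsequence and its shift, so that it also shows that cluster points are solutions, and to read off the convergence of the projections from it directly.

Sections 2 and 3 contain the whole proof of the main theorem. Section 4 treats the strong convergence theorem of [10], and Sect. 5 applies it to variational inequalities.

## 2 Preliminaries and Lemmas

We write $\rightharpoonup$ for weak convergence and $\to$ for norm convergence. Only the following textbook facts are used without proof:

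- the uniform boundedness principle;
- bounded sequences in $X$ have weakly convergent subsequences;
- closed convex sets are weakly closed;
- a proper lower semicontinuous convex function has a continuous affine minorant.

Let $g:X\to\mathbb R$ be convex, lower semicontinuous and Gâteaux differentiable. Its Bregman distance is
$$D(y,x)=g(y)-g(x)-\langle y-x,\nabla g(x)\rangle\ \ge 0 .$$
The function $D(\cdot,x)$ is convex and vanishes at $x$. By the definition,
$$D(w,x)-D(z,x)=g(w)-g(z)-\langle w-z,\nabla g(x)\rangle,\qquad w,z,x\in X.\tag{2}$$

The following assumption is in force for the rest of the paper.

**(G)** The function $g:X\to\mathbb R$ is convex, lower semicontinuous and Gâteaux differentiable. It is *supercoercive*, that is, $g(x)/\|x\|\to\infty$ as $\|x\|\to\infty$. It is *totally convex on bounded sets*, that is,
$$\upsilon_g(B,t):=\inf\{D(y,x):\ x\in B,\ \|y-x\|=t\}>0$$
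for every nonempty bounded $B\subset X$ and every $t>0$.

Both parts of the first lemma are known; compare [7] and [2, Lemma 7.3].

**Lemma 1** *Let $\{a_n\}$ and $\{b_n\}$ be sequences in $X$.*

*(a) If $\{b_n\}$ is bounded and $D(a_n,b_n)\to0$, then $\|a_n-b_n\|\to0$. In particular, $D(a,b)>0$ for $a\ne b$.*

*(b) If $\{D(p,b_n)\}$ is bounded for some $p\in X$, then $\{b_n\}$ is bounded.*

*Proof* (a) Let $B=\{b_n:n\ge0\}$ and $t>0$. If $\|a_n-b_n\|\ge t$, the segment $[b_n,a_n]$ contains a point $a$ with $\|a-b_n\|=t$. By convexity, $D(a_n,b_n)\ge D(a,b_n)\ge\upsilon_g(B,t)>0$. This can hold for only finitely many $n$.

(b) For each $v\in X$, identity (2) and $D(p+v,b_n)\ge0$ give
$$\langle v,\nabla g(b_n)\rangle\le g(p+v)-g(p)+D(p,b_n).$$
Hence $M=\sup_n\|\nabla g(b_n)\|$ is finite by the uniform boundedness principle. Now $D(0,b_n)\ge0$ gives $g(b_n)\le g(0)+M\|b_n\|$, so $\{b_n\}$ is bounded by supercoercivity. □

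The second lemma is the three-point inequality of Chen and Teboulle [8].

**Lemma 2** *Let $K\subset X$ be nonempty, closed and convex, let $h:K\to\mathbb R$ be convex and lower semicontinuous, and let $x\in X$. Then $h+D(\cdot,x)$ has a unique minimizer $z$ on $K$, and*
$$h(z)+D(z,x)+D(w,z)\le h(w)+D(w,x),\qquad w\in K.\tag{3}$$

*Proof* The function $h+D(\cdot,x)$ is weakly lower semicontinuous. It is coercive, being bounded below by $g$ plus a continuous affine function. So it has a minimizer $z$. For $w\in K$ and $0<t<1$, minimality and the convexity of $h$ give
$$0\le h(w)-h(z)+\frac{D(z+t(w-z),x)-D(z,x)}{t}.$$
As $t\downarrow0$, the quotient tends to $\langle w-z,\nabla g(z)-\nabla g(x)\rangle$, which equals $D(w,x)-D(z,x)-D(w,z)$ by (2). This proves (3). If $w$ is also a minimizer, then (3) forces $D(w,z)=0$, so $w=z$. □

For $K=C$, the minimizer is denoted by $\operatorname{prox}^g_h(x)$. For $h=0$, it is the Bregman projection $\overleftarrow{\operatorname{proj}}^g_K(x)$.

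## 3 Weak Convergence

We use the following conditions on $f$. They are those of [10], except that subdifferentiability is omitted from (A4).

**(A1)** For $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le0$ (pseudomonotonicity).

**(A2)** There are $c_1,c_2>0$ such that
$$f(x,z)-f(x,y)-f(y,z)\le c_1D(y,x)+c_2D(z,y),\qquad x,y,z\in C.$$

**(A3)** If $\{z_n\}\subset C$, $z_n\rightharpoonup z\in C$ and $\limsup_n f(z_n,w)\ge0$ for all $w\in C$, then $z\in EP(f)$.

**(A4)** For each $x\in C$, the function $f(x,\cdot)$ is convex and lower semicontinuous.

**Algorithm 1** (Eskandani and Raeisi [10]) Fix $x_0\in C$, $\lambda_0>0$ and $\mu\in(0,1)$. For $n\ge0$, put
$$y_n=\operatorname{prox}^g_{\lambda_nf(x_n,\cdot)}(x_n),\qquad x_{n+1}=\operatorname{prox}^g_{\lambda_nf(y_n,\cdot)}(x_n),$$
$$d_n=D(y_n,x_n)+D(x_{n+1},y_n),\qquad \Delta_n=f(x_n,x_{n+1})-f(x_n,y_n)-f(y_n,x_{n+1}),$$
$$\lambda_{n+1}=\begin{cases}\min\{\lambda_n,\ \mu d_n/\Delta_n\},&\Delta_n>0,\\ \lambda_n,&\Delta_n\le0.\end{cases}$$

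*Remark 1* Let $c=\max\{c_1,c_2\}$. By (A2), $\Delta_n\le cd_n$. Therefore
$$\min\{\lambda_n,\mu/c\}\le\lambda_{n+1}\le\lambda_n,\qquad \lambda_{n+1}\Delta_n\le\mu d_n.\tag{4}$$
Thus, under (A2) and (A4), the iteration is well defined and $\lambda_n$ decreases to some $\lambda>0$. In [10] the algorithm stops when $y_n=x_n$. In that case $x_{n+1}=x_n$ and $\lambda_{n+1}=\lambda_n$, so the iterates are constant from then on. We may therefore let it run forever.

**Lemma 3** *Under (A2) and (A4), for all $n\ge0$ and $w\in C$,*
$$D(w,x_{n+1})+\Big(1-\frac{\mu\lambda_n}{\lambda_{n+1}}\Big)d_n\le D(w,x_n)+\lambda_nf(y_n,w).\tag{5}$$

*Proof* Apply (3) to the two proximal steps:
$$\lambda_nf(x_n,y_n)+D(y_n,x_n)+D(x_{n+1},y_n)\le\lambda_nf(x_n,x_{n+1})+D(x_{n+1},x_n),$$
$$\lambda_nf(y_n,x_{n+1})+D(x_{n+1},x_n)+D(w,x_{n+1})\le\lambda_nf(y_n,w)+D(w,x_n).\tag{6}$$
Their sum is $D(w,x_{n+1})+d_n-\lambda_n\Delta_n\le D(w,x_n)+\lambda_nf(y_n,w)$. Now use (4). □

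The next lemma serves only to make the projection onto $EP(f)$ well defined. It is a Minty-type result (compare [5]), which here follows from (5).

**Lemma 4** *Under (A1), (A2) and (A4), the set $EP(f)$ is closed and convex.*

*Proof* The set $E=\{p\in C: f(y,p)\le0\text{ for all }y\in C\}$ is closed and convex by (A4), and it contains $EP(f)$ by (A1). Conversely, let $p\in E$ and perform one step of the algorithm with $x_0=p$ and $\lambda_0=\mu/c$. Then $\lambda_1=\lambda_0$ by (4), and (5) with $w=p$ gives $d_0=0$. Hence $y_0=x_1=p$, and (5) reduces to $0\le\lambda_0f(p,w)$ for all $w\in C$. Thus $E=EP(f)$. □

**Theorem 1** *Let $g$ satisfy (G), and let $\nabla g$ be weakly sequentially continuous, that is, $z_n\rightharpoonup z$ implies $\nabla g(z_n)\rightharpoonup\nabla g(z)$. Suppose that (A1)–(A4) hold and $EP(f)\neq\emptyset$. Then the sequence $\{x_n\}$ of Algorithm 1 converges weakly to a point $\bar x\in EP(f)$, and*
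$$\overleftarrow{\operatorname{proj}}^g_{EP(f)}(x_n)\to\bar x .$$

*Proof* **Step 1: descent.** Since $\lambda_n/\lambda_{n+1}\to1$, inequality (5) yields $\varepsilon>0$ and $n_0$ such that
$$D(w,x_{n+1})+\varepsilon d_n\le D(w,x_n)+\lambda_nf(y_n,w),\qquad w\in C,\ n\ge n_0.\tag{7}$$
If $p\in EP(f)$, then $f(y_n,p)\le0$ by (A1). So $\{D(p,x_n)\}_{n\ge n_0}$ decreases to a limit, which we call $\ell(p)$, and $d_n\to0$. By Lemma 1(b), $\{x_n\}$ is bounded. Two applications of Lemma 1(a) give
$$\|y_n-x_n\|\to0,\qquad\|x_{n+1}-y_n\|\to0,\tag{8}$$
where the first limit supplies the boundedness of $\{y_n\}$ needed for the second.

**Step 2: the limit formula.** Let $\bar x\in C$ be the weak limit of an arbitrary weakly convergent subsequence $\{x_{n_k}\}$. By (8), also $y_{n_k}\rightharpoonup\bar x$ and $x_{n_k+1}\rightharpoonup\bar x$. Fix $p\in EP(f)$. By (2), the function $x\mapsto D(w,x)-D(p,x)$ is weakly sequentially continuous for every $w$. Moreover, $D(p,x_n)\to\ell(p)$ along the whole sequence. With $\kappa=\ell(p)-D(p,\bar x)$, it follows that
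$$\lim_{k\to\infty}D(w,x_{n_k})=\lim_{k\to\infty}D(w,x_{n_k+1})=D(w,\bar x)+\kappa,\qquad w\in C.\tag{9}$$

**Step 3: the conclusions.** By (7), (9) and $\lambda_n\ge\lambda>0$, for every $w\in C$ and all large $k$,
$$f(y_{n_k},w)\ge\frac{D(w,x_{n_k+1})-D(w,x_{n_k})}{\lambda_{n_k}}\longrightarrow0 .$$
Hence $\bar x\in EP(f)$ by (A3).

For $w\in EP(f)$, the limits in (9) equal $\ell(w)$. Taking $w=\bar x$ shows that $\kappa=\ell(\bar x)$, so
$$\ell(w)=\ell(\bar x)+D(w,\bar x),\qquad w\in EP(f).\tag{10}$$
Thus $\bar x$ is the unique minimizer of $\ell$ on $EP(f)$. Since $\ell$ does not depend on the subsequence, the bounded sequence $\{x_n\}$ has exactly one weak subsequential limit. Therefore $x_n\rightharpoonup\bar x$.

Finally, let $u_n=\overleftarrow{\operatorname{proj}}^g_{EP(f)}(x_n)$. For $n\ge n_0$, we use in turn (10), the monotonicity from Step 1 and the minimality of $u_n$:
$$D(u_n,\bar x)=\ell(u_n)-\ell(\bar x)\le D(u_n,x_n)-\ell(\bar x)\le D(\bar x,x_n)-\ell(\bar x)\longrightarrow0 .$$
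By Lemma 1(a), $u_n\to\bar x$. □

*Remark 2* Theorem 1 contains [10, Theorem 5]. That theorem assumes in addition that $g$ is Legendre, that $g$ is bounded and uniformly Fréchet differentiable on bounded sets, and that each $f(x,\cdot)$ is subdifferentiable. The condition $EP(f)\ne\emptyset$ is necessary for the conclusion and is used tacitly in [10].

*Remark 3* Dropping uniform Fréchet differentiability does enlarge the class of admissible functions. For $x=(\xi_k)_{k\ge1}\in\ell^2$, let
$$g(x)=\tfrac12\|x\|^2+\sum_{k\ge1}\varphi_k(\xi_k),\qquad\varphi_k(t)=\int_0^t\min\{1,\,k\max\{s-1,0\}\}\,ds .$$
The sum is locally finite, and each $\varphi_k$ is nonnegative, convex and $C^1$, so (G) holds. The gradient acts continuously on each coordinate separately and satisfies $\|\nabla g(x)\|\le2\|x\|$, so it is weakly sequentially continuous. However, for the unit vector $e_k$ and $t=1/k$ we have $D(e_k+te_k,e_k)/t\ge1/2$. Hence $g$ is not uniformly Fréchet differentiable on the unit ball.

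## 4 Strong Convergence

Inequality (7) also gives [10, Theorem 6], without passing to subsequences. That theorem was modeled on a result of Khatibzadeh and Mohebbi [14].

**Definition 1** The bifunction $f$ is *strongly pseudomonotone* if there is $\beta>0$ such that, for $x,y\in C$, $f(x,y)\ge0$ implies $f(y,x)\le-\beta\|x-y\|^2$.

**Definition 2** Let $\psi:[0,\infty)\to[0,\infty]$ be nondecreasing and vanish only at $0$. A function $h:C\to\mathbb R$ is *uniformly convex with modulus $\psi$* if
$$h(\alpha x+(1-\alpha)y)+\alpha(1-\alpha)\psi(\|x-y\|)\le\alpha h(x)+(1-\alpha)h(y)$$
for all $x,y\in C$ and $\alpha\in(0,1)$. It is *strongly concave with constant $\sigma>0$* if $-h$ has this property with $\psi(t)=\sigma t^2/2$.

**Theorem 2** *Assume (G), (A1), (A2), (A4) and $EP(f)\neq\emptyset$, together with one of the following:*

*(i) $f$ is strongly pseudomonotone;*

*(ii) the functions $f(x,\cdot)$, $x\in C$, are uniformly convex with a common modulus $\psi$;*

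*(iii) the functions $f(\cdot,y)$, $y\in C$, are strongly concave with constant $\sigma$.*

*Then $EP(f)$ is a single point, and the sequence $\{x_n\}$ of Algorithm 1 converges to it in norm.*

*Proof* It suffices to show that $x_n\to p$ for an arbitrary $p\in EP(f)$. Step 1 of the preceding proof used neither (A3) nor the weak continuity of $\nabla g$, so it applies here. By (7), for $n\ge n_0$,
$$0\le-\lambda f(y_n,p)\le D(p,x_n)-D(p,x_{n+1})\to0 .$$
Hence $f(y_n,p)\to0$.

(i) We have $\beta\|y_n-p\|^2\le-f(y_n,p)$. So $y_n\to p$, and $x_n\to p$ by (8).

(ii) Inequality (6) says that $x_{n+1}$ minimizes
$$H=\lambda_nf(y_n,\cdot)+D(\cdot,x_n)-D(\cdot,x_{n+1})$$
on $C$. The difference of the two distances is affine, so $H$ is uniformly convex with modulus $\lambda_n\psi$. Comparing $x_{n+1}$ with the midpoint of $x_{n+1}$ and $p$ gives
$$H(x_{n+1})+\tfrac12\lambda_n\psi(\|x_{n+1}-p\|)\le H(p).$$
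So for $w=p$, the term $\frac12\lambda_n\psi(\|x_{n+1}-p\|)$ may be added to the left side of (6), and hence to that of (7). For $n\ge n_0$, this yields
$$\tfrac12\lambda\,\psi(\|x_{n+1}-p\|)\le D(p,x_n)-D(p,x_{n+1})\to0 .$$
Since $\psi$ is nondecreasing and positive on $(0,\infty)$, we get $x_n\to p$.

(iii) By (A1), strong concavity and $f(p,p)\ge0$,
$$0\ge f\Big(\frac{y_n+p}2,\,p\Big)\ge\frac12f(y_n,p)+\frac\sigma8\|y_n-p\|^2 .$$
We conclude as in (i). □

*Remark 4* Besides the extra hypotheses listed in Remark 2, [10, Theorem 6] assumes (A3) and the condition, called (A5) there, that $f(a_n,b_n)\to0$ for bounded sequences in $C$ with $\|a_n-b_n\|\to0$. Theorem 2 needs neither. Solvability is again tacit in [10].

## 5 Application

For $A:C\to X^*$ and $f(x,y)=\langle y-x,Ax\rangle$, the set $EP(f)$ is the solution set $VI(A,C)$ of a variational inequality. The map $A$ is called strongly pseudomonotone when this $f$ is.

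**Corollary 1** *Let $g$ satisfy (G) and $D(y,x)\ge\tau\|y-x\|^2$ on $C\times C$ for some $\tau>0$. Let $A$ be $L$-Lipschitz and strongly pseudomonotone, with $VI(A,C)\ne\emptyset$. Then the iterates of Algorithm 1 for this $f$ converge in norm to the unique point of $VI(A,C)$.*

*Proof* Conditions (A1) and (A4) are clear, and (A2) follows from
$$f(x,z)-f(x,y)-f(y,z)=\langle z-y,Ax-Ay\rangle\le\frac L{2\tau}\big(D(y,x)+D(z,y)\big).$$
Apply Theorem 2(i). □

The related result [10, Corollary 1], for $g=\frac12\|\cdot\|^2$, assumes that $A$ is weak-to-norm continuous. No such assumption is made here.
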